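# APPROXIMATE CORE DETERMINING CLASS: DIMENSION, SELECTION AND INFERENCE

Claude

*Autonomous unpublished manuscript*

In a finite incomplete model, the identified set is defined by Artstein's inequalities on a bipartite graph with $d$ vertices. We ask how many of them are needed to approximate the set within total variation distance $\varepsilon$, simultaneously for all measures on the outcomes, when the measure on the events is unrestricted. We prove that the logarithm of this number is given by a Vapnik–Chervonenkis type dimension of the graph at radius $1/\varepsilon$, up to powers of $\log d$ in both the value and the radius. We give a selection algorithm that uses no data and no sparsity or separation assumption. Its output size is quasi-polynomially bounded by the optimum at accuracy of order $\varepsilon/\log^3 d$, and so is its running time, up to a polynomial in $1/\varepsilon$. The selected inequalities yield finite-sample confidence regions under i.i.d. sampling.

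We also prove a dichotomy for every family of models closed under deleting events and outcomes. Either $\exp(\mathrm{poly}(\varepsilon^{-1}\log d))$ inequalities always suffice, or some models and outcome measures require $\exp(d^{1-o(1)})$ inequalities at accuracy $d^{-o(1)}$. One type of induced subgraph decides which case holds. In a $J$-firm entry game with an unrestricted law of shocks, accuracy $1/28$ already requires $\exp(\Theta(2^J/\sqrt J))$ inequalities for some outcome measure.

*Keywords*: Core Determining Class, Inequality Selection, Partial Identification, VC Dimension

## 1. Introduction.

An incomplete model assigns to each unobserved event $u\in\mathcal U$ a set $\varphi(u)\subset\mathcal Y$ of possible outcomes. A measure $v$ on the events is compatible with a measure $\mu$ on the outcomes exactly when $v(A)\le\mu(\varphi(A))$ for all $A\subset\mathcal U$. There are usually too many of these inequalities to use, so some must be selected.

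Luo and Wang (2016) characterize the irredundant inequalities, which form the exact Core Determining Class. That class can still be exponentially large. They observe that many of its members may be nearly redundant, so that a much smaller system might describe almost the same set. This raises two questions: which models have a small approximating system, and how can it be found without listing all the inequalities?

We answer both questions, up to logarithmic factors in the accuracy and in the exponent, for systems that are valid for every outcome measure.

(1) We introduce the splitting dimension of a bipartite graph and prove that it governs the size of the smallest approximate Core Determining Class of every finite model.

(2) We construct an approximate class from the graph alone and prove an oracle inequality for its size and running time. The class is stable under sampling noise, which gives confidence regions with explicit error bounds.

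(3) We identify the subgraph that obstructs approximation. This gives a dichotomy between quasi-polynomial and nearly exponential size for families closed under deletion. Its lower bound holds even if the outcome measure is known and arbitrary linear inequalities in $v$ are allowed.

(4) We show that in a standard entry game with unrestricted shocks, a constant tolerance does not reduce the order of the logarithm of the number of inequalities.

The closest work is Luo and Wang (2016, 2017). Their approximate selector is a linear program with one variable for each pair of candidate inequalities. Its size guarantee assumes that the irredundant inequalities are already few and well separated. Core Determining Classes originate with Galichon and Henry (2011). Exact classes are studied further by Chesher and Rosen (2017), by Luo, Ponomarev and Wang, and for entry games by Bontemps and Kumar (2020). We know of no earlier characterization of the size of approximate classes.

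The number of inequalities enters the cost and the critical values of procedures such as Chernozhukov, Chetverikov and Kato (2019). Li and Henry (2022) avoid listing inequalities by using optimal transport. Our lower bounds concern inequalities in $v$ itself and do not apply to such formulations with auxiliary variables.

We use several ideas from combinatorics. Our dimension is the VC dimension of a partial concept class, and our counting argument uses the disambiguation lemma of Alon, Hanneke, Holzman and Moran (2021). Our obstruction is a bipartite, bounded-radius version of the "creature" of Abrishami et al. (2022). Gartland and Lokshtanov (2020) use creatures to bound traces of minimal separators, an idea we adapt. They also show that excluding creatures does not prevent exponentially many minimal separators, which are the undirected counterpart of the exact class. Finally, we use region growing (Awerbuch, 1985), a deterministic analogue of the exponential shifts of Miller, Peng and Xu (2013), and a doubling argument suggested by the heavy paths of Sleator and Tarjan (1983).

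Section 2 states the problem and Section 3 gives the characterization. Section 4 presents the selection procedure and inference. Section 5 gives the dichotomy and the application, and Section 6 concludes. Proofs are in the appendices.

## 2. Approximate Core Determining Class.

Let $G=(\mathcal U,\mathcal Y,\varphi)$ be a finite bipartite graph in which $u$ and $y$ are adjacent when $y\in\varphi(u)$. Throughout, no vertex is isolated. Write
$$V=\mathcal U\cup\mathcal Y,\qquad d_u=|\mathcal U|,\qquad d_y=|\mathcal Y|,\qquad d=|V|,\qquad \ell=\lfloor\log_2d\rfloor+1 ,$$
so that $d+1\le2^\ell$. The letters $c,C$ denote positive absolute constants that may change between appearances.

For $W\subset V$ and $a\in W$, let $B_W(a,r)$ be the ball of radius $r$ about $a$ in the subgraph induced by $W$. We regard $v$ and $\mu$ as measures on $V$ and write $v(g)$ and $\mu(g)$ for integrals.

For probability measures $v$ on $\mathcal U$ and $\mu$ on $\mathcal Y$, put
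$$\Delta(v,\mu)=\max_{A\subset\mathcal U}\{v(A)-\mu(\varphi(A))\}.$$
By Artstein (1983), the identified set is $Q(\mu)=\{v:\Delta(v,\mu)=0\}$.

**Definition 2.1** (Approximate Core Determining Class). *A class $\mathcal A\subset2^{\mathcal U}$ is $\varepsilon$-determining at $\mu$ if every probability measure $v$ with $v(A)\le\mu(\varphi(A))$ for all $A\in\mathcal A$ satisfies $\Delta(v,\mu)\le\varepsilon$. It is $\varepsilon$-determining if this holds at every $\mu$. The least sizes of such classes are $N(G,\mu,\varepsilon)$ and $N(G,\varepsilon)$, respectively.*

Clearly $N(G,\mu,\varepsilon)\le N(G,\varepsilon)$. An $\varepsilon$-determining class can be chosen before seeing the data, and it serves every parametric model for $v$. The next lemma records two standard facts.

**Lemma 1.** *(1) $\Delta(v,\mu)$ is the total variation distance from $v$ to $Q(\mu)$.*

*(2) Suppose $m$ arbitrary linear inequalities in $v$ define a subset of the simplex that contains $Q(\mu)$ and lies within distance $\varepsilon$ of it. Then $m\ge N(G,\mu,\varepsilon)/d_u$.*

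Call $F\subset V$ *closed* if $\varphi(F\cap\mathcal U)\subset F$. Every set $A\cup\varphi(A)$ is closed, and $v(F)-\mu(F)\le\Delta(v,\mu)$ for every closed $F$.

For connected $G$, the exact class $\mathcal S^*$ of Luo and Wang consists of the nonempty sets $A$ with $\varphi(A)\ne\mathcal Y$ for which $A\cup\varphi(A)$ and its complement are both connected.

## 3. Size of the Smallest Approximate Class.

The exact class is governed by connections along paths of any length. At accuracy $\varepsilon$, only paths of length about $1/\varepsilon$ matter.

**Definition 3.1** (Splitting dimension). *A set $K\subset V$ is $r$-shattered if there are vertices $a,b$ such that, for every $S\subset K$, some closed set $F$ satisfies*
$$a\in F,\qquad b\notin F,\qquad S\subset B_F(a,r),\qquad K\setminus S\subset B_{V\setminus F}(b,r).$$
*The splitting dimension $D_r(G)$ is the largest size of an $r$-shattered set.*

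The dimension is nondecreasing in $r$. It is zero for $r<1$ and constant for $r\ge d$.

**Theorem 1** (Characterization). *For every $G$ and every $0<\varepsilon<1$,*
$$\tfrac18\,D_{1/(6\varepsilon)}(G)\ \le\ \log\big(N(G,\varepsilon)+2\big)\ \le\ C\ell^2\big(1+\ell\,D_{C\ell^3/\varepsilon}(G)\big).$$

**Comment 3.1.** The theorem places no restriction on degrees. The accuracy enters only through the radius, so $\varepsilon$ may shrink with the sample size at any rate.

**Example 1** (Ladder). Take two disjoint paths of $2k$ vertices each. Let $p_1,\dots,p_k$ be the outcomes of the first and $p'_1,\dots,p'_k$ the events of the second, in order. Join $p_i$ to $p'_i$ by a new path $p_i,u_i,y_i,p'_i$.

The first path together with any selection of pairs $\{u_i,y_i\}$ is closed and connected, and has a connected complement. Hence $|\mathcal S^*|\ge2^{k}=2^{d/6}$. However, balls of radius $r\ge 1$ have $O(r)$ vertices, so $D_r=O(r)$. By Theorem 1, $\log N(G,\varepsilon)$ is bounded by a polynomial in $\ell/\varepsilon$.

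## 4. A Selection Procedure and Inference.

4.1. *The Selection Procedure.* Fix $0<\varepsilon<1$ and put
$$\eta=\frac1{\lceil(10\ell+31)/\varepsilon\rceil},\qquad q=1+\eta,\qquad \rho=\lceil4\log_q(d/\eta)\rceil .$$
Let $R$ be the least odd integer with $R\ge(6\ell+1)\rho$. Then
$$q^{-\rho}\le(\eta/d)^4,\qquad \rho\ge4\log_qd+2,\qquad \bar R:=\min(R,d)\le C\ell^3/\varepsilon. \tag{4.1}$$
The last bound is trivial if $\varepsilon<1/d$. Otherwise it follows from $\log(d/\eta)\le C\ell$.

**Definition 4.1** (Pieces and views). *A piece is a closed set $L$ with $L=B_L(u_0,R)$ for some event $u_0$, called its center. For $b\notin L$, the view of $L$ from $b$ is the pair $(b,B_{V\setminus L}(b,R))$. Let $T$ be the number of distinct views.*

Write $\delta$ for distance in $G$, with $q^{-\infty}=0$. For $a\in V$ define
$$\psi_a(w)=\frac{q^{-\delta(a,w)}}{\sum_{z\in V}q^{-\delta(z,w)}} .$$
For a view $\beta=(b,O)$, let $\delta_\beta$ be distance in the subgraph induced by $O$. Define
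$$h_\beta(w)=\begin{cases}q^{\delta_\beta(b,w)-R},&w\in O,\\ 1,&\text{otherwise},\end{cases}\qquad
\chi_\beta(w)=\begin{cases}\dfrac{q^{-\delta_\beta(b,w)}}{\sum_{z\in B_O(w,\rho)}q^{-\delta_\beta(z,w)}},&w\in B_O(b,\rho),\\ 0,&\text{otherwise}.\end{cases}$$

**Definition 4.2** (Class $\mathcal A_\varepsilon$). *Let $\mathcal F$ consist of all functions*
$$\psi_a\min(1,h_{\beta_1},\dots,h_{\beta_s})\qquad\text{and}\qquad\psi_a\min(1,h_{\beta_1},\dots,h_{\beta_s})\,\chi_\beta ,$$
*where $a\in V$, $0\le s\le\ell+1$, and $\beta,\beta_1,\dots,\beta_s$ are views. The class $\mathcal A_\varepsilon$ consists of the nonempty proper subsets of $\mathcal U$ of the form $\{u:g(u)>t\}$ or $\{u:g(u)\le t\}$, with $g\in\mathcal F$ and $t\ge0$.*

The views can be listed without listing the pieces. Given $u_0$, call a pair $(I,O)$ of vertex sets *feasible* if some piece with center $u_0$ contains $I$ and avoids $O$. Feasibility can be checked by one breadth-first search, as shown in Appendix B.

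```
input : graph G, accuracy ε
output: class A_ε
foreach event u0 and vertex b ≠ u0 do
    start from the state (I,O) = ({u0},{b})
    while an unprocessed state (I,O) remains do
        if (I,O) is not feasible then discard it
        else if some w outside I ∪ O is adjacent to B_O(b,R−1) then
            choose one such w
            replace the state by (I ∪ {w}, O) and (I, O ∪ {w})
        else record the view (b,O)
form the functions of Definition 4.2 and return their level sets
```
**Algorithm 1:** Generate the class $\mathcal A_\varepsilon$

4.2. *Properties of the Selection.* We first cut a violated inequality into disjoint pieces. Each piece is then reconstructed approximately from functions in $\mathcal F$. The difficulty is that there may be of order $d$ pieces, and their errors add. The next lemma lets us arrange that only $O(\ell)$ pieces cause appreciable error at any one vertex.

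**Lemma 2** (Anchors). *Let $L_1,\dots,L_m$ be disjoint nonempty sets, each inducing a connected subgraph of diameter at most $\rho$. Let $\delta_i$ be distance in the subgraph induced by $V\setminus L_i$. For each $a\in V$ there are sets $Z_{a,i}\subset V\setminus L_i$, of size at most $\ell+1$, with the following property. If $\delta(a,w)\le\rho$, then*
$$w\notin L_i\quad\text{and}\quad\delta_i(w,Z_{a,i})\le6\ell\rho$$
*for all but at most $\ell+2$ indices $i$.*

**Lemma 3** (Stable reconstruction). *Let $\lambda$ be a nonnegative measure on $\mathcal Y$. Suppose the probability measures $v,\mu$ satisfy*
$$v(A)\le\mu(\varphi(A))+\min\{\lambda(\varphi(A)),\ \lambda(\mathcal Y\setminus\varphi(A))\}\qquad\text{for all }A\in\mathcal A_\varepsilon .$$
*Then $\Delta(v,\mu)\le\varepsilon+3(\ell+3)\lambda(\mathcal Y)$.*

**Lemma 4** (Number of views). *We have $T\le d^2\,2^{\ell^2D_R(G)}$. Algorithm 1 lists all views in time $T\cdot\mathrm{poly}(d)$.*

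**Theorem 2** (Oracle inequality). *For every $G$ and every $0<\varepsilon<1$:*

*(1) The class $\mathcal A_\varepsilon$ is $\varepsilon$-determining.*

*(2) $\log(|\mathcal A_\varepsilon|+2)\le C\ell^2(1+\ell D_{C\ell^3/\varepsilon}(G))$.*

*(3) $|\mathcal A_\varepsilon|\le\big(N(G,c\varepsilon/\ell^3)+2\big)^{C\ell^3}$. Algorithm 1 runs in time at most this bound times a polynomial in $1/\varepsilon$.*

**Comment 4.1.** For connected $G$, one can also select from within $\mathcal S^*$, at the cost of a factor $d^2$ in size. Put $x=v-\mu$ and split $A\cup\varphi(A)$ into its components $F$. Since $x(V)=0$, we have $x(F)=\sum_Wx(V\setminus W)$, where $W$ ranges over the components of $V\setminus F$. Each $V\setminus W$ is closed and connected. So $x(V\setminus W)\le0$ is either a nonnegativity constraint, when $W$ is a single event, or an inequality of $\mathcal S^*$. We do not claim the stability in Lemma 3 for this replacement.

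4.3. *Inference on $Q(\mu)$.* Let $\widehat\mu_n$ be the empirical measure of $n$ i.i.d. outcomes with law $\mu$. Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. For $0<\alpha<1$, put $\tau=\log(2(|\mathcal A_\varepsilon|+1)/\alpha)$ and
$$\bar p_A=\max\{p\in[0,1]:n\,\mathrm{kl}(\widehat\mu_n(\varphi(A)),p)\le\tau\}.$$
Let $\widehat Q$ be the set of probability measures $v$ with $v(A)\le\bar p_A$ for all $A\in\mathcal A_\varepsilon$.

**Theorem 3** (Confidence region). *For every $\mu$ and $n$, with probability at least $1-\alpha$,*
$$Q(\mu)\subset\widehat Q\qquad\text{and}\qquad\sup_{v\in\widehat Q}\Delta(v,\mu)\le\varepsilon+24(\ell+3)\sqrt{d_y\tau/n}.$$

By Lemma 1, the supremum is then the Hausdorff distance between $\widehat Q$ and $Q(\mu)$ in total variation.

## 5. A Dichotomy with Application to Entry Games.

5.1. *The Obstruction.* In Definition 3.1 the connecting paths may change with $S$. In the following configuration they do not.

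**Definition 5.1** (Creature). *A $(k,r)$-creature consists of disjoint sets $H=B_H(a,r)$ and $H'=B_{H'}(b,r)$, together with distinct events $u_1,\dots,u_k$ and outcomes $y_1,\dots,y_k$ outside $H\cup H'$, such that:*

*(1) $y_j\in\varphi(u_i)$ if and only if $i=j$;*

*(2) each $u_i$ has a neighbor in $H$ and none in $H'$;*

*(3) each $y_i$ has a neighbor in $H'$ and none in $H$;*

*(4) no event in $H$ is adjacent to an outcome in $H'$.*

*Let $\kappa_r(G)$ be the largest such $k$, or zero if there is none.*

**Theorem 4.** *(1) For every integer $r\ge1$ there is a measure $\mu$, positive on every outcome, such that*
$$N\big(G,\mu,\tfrac1{8r+20}\big)\ge e^{\kappa_r(G)/8}-2 .$$

*(2) For every $0<\varepsilon<1$,*
$$\log(|\mathcal A_\varepsilon|+2)\le C\ell^8\varepsilon^{-2}\big(1+\kappa_{C\ell^3/\varepsilon}(G)\big).$$

Call a family $\mathcal G$ *closed under deletion* if it contains every induced subgraph, without isolated vertices, of each of its members.

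**Theorem 5** (Dichotomy). *If $\mathcal G$ is closed under deletion, exactly one of the following holds.*

*(1) There is a constant $\gamma$ such that $|\mathcal A_\varepsilon|\le\exp(\gamma(\ell/\varepsilon)^\gamma)$ for all $G\in\mathcal G$ and $0<\varepsilon<1$.*

*(2) There are graphs $G_j\in\mathcal G$ with $d_j\to\infty$ vertices, positive measures $\mu_j$, and accuracies $\varepsilon_j=d_j^{-o(1)}$ such that $N(G_j,\mu_j,\varepsilon_j)\ge\exp(d_j^{1-o(1)})$.*

*The first case holds if and only if $\sup_{G\in\mathcal G}\kappa_r(G)$ is bounded by a polynomial in $r$.*

By Lemma 1, the bound in the second case also holds for arbitrary valid linear inequalities in $v$.

5.2. *Entry Games.* There are $J\ge4$ firms. Firm $i$ earns $\xi_i-e$ if it enters against $e$ rivals, and zero if it stays out. The joint law of the shocks $\xi_i$ is unrestricted, except that they are almost surely not integers. An outcome is a set of entrants. An event is a possible set of pure-strategy equilibria, which is always nonempty (Berry, 1992). Call the resulting graph $G_J$.

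**Corollary 1.** *There is a positive outcome measure $\mu$ such that, for all $0\le\varepsilon\le1/28$,*
$$\exp(c\,2^J/\sqrt J)-2\ \le\ N(G_J,\mu,\varepsilon)\ \le\ N(G_J,0)\ \le\ \exp(C\,2^J/\sqrt J).$$

**Comment 5.1.** Here $d_u\le(J+1)^J$, so arbitrary linear inequalities give the same order. The lower bound uses the unrestricted law of the shocks. A parametric restriction may reduce the number of inequalities needed.

## 6. Conclusion.

The splitting dimension determines, up to logarithmic factors in the exponent and the accuracy, how many inequalities are needed to approximate the identified set for all outcome measures. A class meeting the upper bound can be computed from the graph. Creatures of small radius are the only obstruction, up to factors polynomial in $\ell/\varepsilon$ in the exponent.

The construction is meant for large models, and we have not optimized the powers of $\ell$. We also leave open the size of the best class at a particular given $\mu$, which can be smaller than in the worst case.

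## 7. Reference.

Abrishami, T., Chudnovsky, M., Dibek, C., Thomassé, S., Trotignon, N., Vušković, K. (2022). Graphs with polynomially many minimal separators. Journal of Combinatorial Theory B, 152.

Alon, N., Hanneke, S., Holzman, R., Moran, S. (2021). A theory of PAC learnability of partial concept classes. FOCS; arXiv:2107.08444.

Artstein, Z. (1983). Distributions of random sets and random selections. Israel Journal of Mathematics, 46.

Awerbuch, B. (1985). Complexity of network synchronization. Journal of the ACM, 32.

Berry, S. (1992). Estimation of a model of entry in the airline industry. Econometrica, 60.

Bontemps, C., Kumar, R. (2020). A geometric approach to inference in set-identified entry games. Journal of Econometrics, 218.

Chernozhukov, V., Chetverikov, D., Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. Review of Economic Studies, 86.

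Chesher, A., Rosen, A. (2017). Generalized instrumental variable models. Econometrica, 85.

Galichon, A., Henry, M. (2011). Set identification in models with multiple equilibria. Review of Economic Studies, 78.

Gartland, P., Lokshtanov, D. (2020). Dominated minimal separators are tame (nearly all others are feral). arXiv:2007.08761.

Li, L., Henry, M. (2022). Finite sample inference in incomplete models. arXiv:2204.00473.

Luo, Y., Ponomarev, K., Wang, H. Selecting inequalities for sharp identification in models with set-valued predictions. Working paper.

Luo, Y., Wang, H. (2016). Core determining class: construction, approximation and inference. Working paper.

Luo, Y., Wang, H. (2017). Core determining class and inequality selection. American Economic Review: Papers & Proceedings, 107.

Miller, G., Peng, R., Xu, S. (2013). Parallel graph decompositions using random shifts. SPAA.

Sleator, D., Tarjan, R. (1983). A data structure for dynamic trees. Journal of Computer and System Sciences, 26.

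## 8. Appendix A: Proofs in Sections 2 and 3.

For a function $g$ and an outcome $y$, write $g^{\max}(y)$ and $g^{\min}(y)$ for the maximum and minimum of $g$ over the events adjacent to $y$.

**Proof of Lemma 1.** (1) If $v'\in Q(\mu)$, then $v(A)-v'(A)\ge v(A)-\mu(\varphi(A))$ for all $A$. So the distance is at least $\Delta$.

Conversely, the max-flow min-cut theorem gives a measure on the edges with mass $1-\Delta$ and marginals at most $v$ and $\mu$. Put the unused mass of each outcome on any edge at that outcome. The resulting event marginal lies in $Q(\mu)$ and shares mass at least $1-\Delta$ with $v$.

(2) After adding a constant, a valid inequality has the form $v(g)\le t_0$ with $g\ge0$. Sending each mass $\mu(y)$ to a neighbor that maximizes $g$ gives a point of $Q(\mu)$. Hence $t_0\ge\mu(g^{\max})$.

Integrating the Artstein inequalities of the sets $\{g>t\}$ over $t\ge0$ gives $v(g)\le\mu(g^{\max})$. Thus each valid inequality is implied by at most $d_u$ Artstein inequalities. □

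Both of our lower bounds use the following lemma. Call a subset $S$ of a $k$-element set *balanced* if $k/4\le|S|\le3k/4$.

**Lemma 5.** *Let $K\subset V$ have size $k\ge1$, and let $a,b\notin K$. Suppose that for each balanced $S\subset K$ we are given:*

- *a closed set $F_S$ with $a\in F_S$ and $b\notin F_S$;*
- *paths $P_w$, $w\in K$, running from $a$ to $w$ inside $F_S$ if $w\in S$, and from $b$ to $w$ inside $V\setminus F_S$ otherwise;*
- *a measure $\pi_S\ge k^{-1}\sum_{w}1_{P_w}$ on the edges, of mass at most $M$, that vanishes on edges between $F_S$ and its complement.*

*Then $N(G,\varepsilon)\ge e^{k/8}-2$ for all $\varepsilon<1/(4M+1)$. If every $\pi_S$ has the same outcome marginal $\mu^*$, the bound holds for $N(G,\mu,\varepsilon)$, where $\mu$ is proportional to the restriction of $\mu^*-\frac14(1_{\{a\}}-1_{\{b\}})$ to $\mathcal Y$.*

**Proof.** Define a signed measure on $V$ by
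$$x_S=(\text{event marginal of }\pi_S)-(\text{outcome marginal of }\pi_S)+\tfrac14(1_{\{a\}}-1_{\{b\}}).$$
Since $S$ is balanced, the edges at $a$ carry mass at least $1/4$, and so do the edges at $b$. Hence $x_S\ge0$ on $\mathcal U$ and $x_S\le0$ on $\mathcal Y$. Also $x_S(V)=0$ and $x_S(F_S)=1/4$.

Therefore $x_S=m_S(v_S-\mu_S)$ for probability measures $v_S,\mu_S$ and some $0<m_S\le M+1/4$. It follows that $\Delta(v_S,\mu_S)\ge1/(4M+1)$. An $\varepsilon$-determining class must contain a set whose inequality this pair violates.

Suppose the inequality of $A$ is violated, and put $E=A\cup\varphi(A)$. Let $\partial E$ be the set of edges with exactly one end in $E$. That end is always the outcome, so
$$0<x_S(E)=\tfrac14\big(1_E(a)-1_E(b)\big)-\pi_S(\partial E).$$
Thus $a\in E$, $b\notin E$, and fewer than $k/4$ of the paths meet $\partial E$. Consequently $S$ differs from $E\cap K$ in fewer than $k/4$ elements.

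By Hoeffding's inequality, one set $A$ serves at most $2^ke^{-k/8}$ sets $S$, while at least $2^k(1-2e^{-k/8})$ sets are balanced. Dividing gives the bound. In the last case of the lemma, every $\mu_S$ equals $\mu$. □

**Proof of Theorem 1.** The upper bound follows from parts (1) and (2) of Theorem 2, whose proofs do not use Theorem 1.

For the lower bound, let $r=1/(6\varepsilon)$. We may assume $D_r\ge1$, so $r\ge1$. Take a largest $r$-shattered set $K$, with its vertices $a,b$. Neither lies in $K$, because $a$ is always inside $F$ and $b$ is always outside.

For each balanced $S$, Definition 3.1 supplies $F_S$ and paths of length at most $r$. Apply Lemma 5 with $\pi_S=k^{-1}\sum_w1_{P_w}$ and $M=r$, noting that $\varepsilon<1/(4r+1)$. □

## 9. Appendix B: Proofs in Section 4.

**Proof of Lemma 2.** Write $B_i=B_{V\setminus L_i}$. If $a\in L_i$, let $Z_{a,i}$ be empty. Otherwise put
$$E_i=\{z\notin L_i:\ \delta(z,L_i)\le\rho,\ \ \delta_i(z,a)>6\ell\rho\}.$$
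Let $Z_{a,i}$ consist of $a$ and, if $E_i\neq\emptyset$, one maximizer of $|B_i(z,3s\rho)|$ over $z\in E_i$ for each $s=0,\dots,\ell-1$.

Fix $w$ with $\delta(a,w)\le\rho$ and a shortest path $P$ from $w$ to $a$. At most two of the sets $L_i$ contain $a$ or $w$. Suppose that $\ell+1$ other indices satisfy $\delta_i(w,Z_{a,i})>6\ell\rho$. Each corresponding $L_i$ meets $P$, so $w\in E_i$. Relabel these indices $0,\dots,\ell$ in the order of the last visits of $P$ to the sets.

Fix $s<\ell$. From any vertex of $L_{s+1}$ we can move within $L_{s+1}$ to its last vertex on $P$, and then follow $P$ to $a$. This walk has length at most $2\rho$ and avoids $L_s$. By the definition of $E_s$,
$$B_s\big(z,(6\ell-2)\rho\big)\cap L_{s+1}=\emptyset\qquad\text{for every }z\in E_s. \tag{9.1}$$

Let $z\in Z_{a,s}$ be the maximizer chosen for radius $3s\rho$. By (9.1), shortest paths from $w$ and from $z$ to $L_s$ avoid $L_{s+1}$. Joining them through $L_s$ gives $\delta_{s+1}(w,z)\le3\rho$.

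The balls $B_s(w,3s\rho)$ and $B_s(z,3s\rho)$ are disjoint, because $\delta_s(w,z)>6\ell\rho$. Both avoid $L_{s+1}$ by (9.1), so both lie in $B_{s+1}(w,3(s+1)\rho)$. The second is at least as large as the first, by the choice of $z$. Hence
$$|B_{s+1}(w,3(s+1)\rho)|\ge2\,|B_s(w,3s\rho)| .$$
Iterating gives a ball with at least $2^\ell>d$ vertices, a contradiction. □

**Proof of Lemma 3.** The hypothesis also holds trivially for $A=\emptyset$ and $A=\mathcal U$. Let $g\in\mathcal F$. For level sets taken in $\mathcal U$, we have $\varphi(\{g>t\})=\{g^{\max}>t\}$ and $\mathcal Y\setminus\varphi(\{g\le t\})=\{g^{\min}>t\}$. Integrating the hypothesis over $t\ge0$ gives
$$(\mu-\lambda)(g^{\min})\ \le\ v(g)\ \le\ (\mu+\lambda)(g^{\max}). \tag{9.2}$$

*Step 1: cutting into pieces.* Let $A^*$ attain $\Delta(v,\mu)$. We may assume that all its events have positive mass. Start with $A'=A^*$ and repeat the following while $A'$ is nonempty.

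Choose $u_0\in A'$ of largest mass. Let $E_j$ be the set of events within distance $2j$ of $u_0$ in the subgraph induced by $A'\cup\varphi(A')$. Take the least $j\ge0$ with $v(E_{j+1})\le q\,v(E_j)$. Record $L=E_j\cup\varphi(E_j)$ and remove $E_{j+1}$ from $A'$.

Since $q^jv(u_0)\le v(E_j)\le d\,v(u_0)$, the closed set $L$ has diameter at most $4\log_qd+2\le\rho$. In particular it is a piece. No remaining event is adjacent to $\varphi(E_j)$, so the recorded pieces $L_1,\dots,L_m$ are disjoint. Their outcomes lie in $\varphi(A^*)$, and $v(A^*)\le q\sum_iv(L_i)$. Hence
$$\Delta(v,\mu)\le\eta+\sum_i\big(v(L_i)-\mu(L_i)\big). \tag{9.3}$$

*Step 2: envelopes with small overlap.* Take the sets $Z_{a,i}$ of Lemma 2. Let $h_{a,i}$ be the minimum of $1$ and the functions $h_\beta$, where $\beta$ ranges over the views of $L_i$ from points of $Z_{a,i}$. Thus
$$h_{a,i}=1\ \text{ on }L_i,\qquad h_{a,i}(w)=\min\{1,q^{\delta_i(w,Z_{a,i})-R}\}\ \text{ for }w\notin L_i .$$
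Put $g_{a,i}=\psi_ah_{a,i}\in\mathcal F$.

If $\delta(a,w)\le\rho$, then Lemma 2 and $R\ge(6\ell+1)\rho$ give $\sum_ih_{a,i}(w)\le\ell+2+dq^{-\rho}$. Otherwise $\psi_a(w)\le q^{-\rho}$. Since $\sum_a\psi_a=1$, for every $w$ we obtain
$$\sum_{a,i}g_{a,i}(w)\le\ell+2+dq^{-\rho}+d^2q^{-\rho}\le\ell+3 . \tag{9.4}$$

*Step 3: reconstructing one piece.* Fix $a$ and $i$, and write $g=g_{a,i}$. Along an edge $(u,y)$, the function $\psi_a$ changes by a factor of at most $q^2$. If $y\in L_i$, then $h_{a,i}(u)\le1=h_{a,i}(y)$. If $y\notin L_i$, then $u\notin L_i$ because $L_i$ is closed, so $h_{a,i}$ changes by a factor of at most $q$. Therefore
$$g^{\max}\le q^3g\ \text{ on }\mathcal Y,\qquad g^{\min}\ge q^{-3}g\ \text{ on }\mathcal Y\setminus L_i . \tag{9.5}$$

For $b\notin L_i$, let $\chi_b$ be the function $\chi_\beta$ for the view of $L_i$ from $b$. It vanishes on $L_i$. Since $R\ge2\rho$, for $w\notin L_i$ it equals
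$$\chi_b(w)=\frac{q^{-\delta_i(b,w)}\,1\{\delta_i(b,w)\le\rho\}}{\sum_{z:\,\delta_i(z,w)\le\rho}q^{-\delta_i(z,w)}} .$$
Hence $\sum_b\chi_b=1_{V\setminus L_i}$, and
$$\psi_a1_{L_i}=g-\sum_{b\notin L_i}g\chi_b . \tag{9.6}$$
Every function on the right belongs to $\mathcal F$.

Let $y\notin L_i$ and put $W=\sum_{z\notin L_i}q^{-\delta_i(z,y)}\ge1$. If $u$ is adjacent to $y$ and $\delta_i(b,y)\le\rho-1$, then $\chi_b(u)\ge q^{-2}q^{-\delta_i(b,y)}/W$. Summing over these $b$ and using (4.1),
$$\sum_b\chi_b^{\min}(y)\ge q^{-2}(1-dq^{-\rho})\ge q^{-3}.$$
Combining this with (9.5) gives, on $\mathcal Y$,
$$q^{-6}g\,1_{V\setminus L_i}\ \le\ \sum_b(g\chi_b)^{\min}\ \le\ g^{\max}\ \le\ q^3g .$$
The middle inequality follows by evaluating all terms at one fixed neighbor of the outcome.

Now apply (9.2) to each term of (9.6):
$$v(\psi_a1_{L_i})\le q^3\mu(g)-q^{-6}\mu(g1_{V\setminus L_i})+2q^3\lambda(g)\le\mu(\psi_a1_{L_i})+10\eta\,\mu(g)+3\lambda(g).$$
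Here we used $q^3-q^{-6}\le10\eta$ and $2q^3\le3$, which hold because $\eta\le1/51$.

*Step 4: summing.* Sum the last inequality over $a$ and $i$. By (9.3) and (9.4),
$$\Delta(v,\mu)\le\eta+10\eta(\ell+3)+3(\ell+3)\lambda(\mathcal Y)\le\varepsilon+3(\ell+3)\lambda(\mathcal Y).\qquad\square$$

**Proof of Lemma 4.** Fix $u_0$ and $b$. Each piece $L$ with center $u_0$ and $b\notin L$ defines a partial labeling of $V$, equal to $1$ on $L$ and to $0$ on $B_{V\setminus L}(b,R)$. A family of partial labelings *shatters* $K$ if it realizes every pattern in $\{0,1\}^K$. Any set shattered by our labelings is $R$-shattered, so there are at most $(d+1)^{D_R}\le2^{\ell D_R}$ such sets.

We reproduce the argument of Alon, Hanneke, Holzman and Moran (2021). For a family $\mathcal H$, let $s(\mathcal H)$ count its shattered sets, and let $\mathcal H_{w,j}$ be the subfamily that gives $w$ the label $j$. A set shattered by $\mathcal H_{w,0}$ or $\mathcal H_{w,1}$ omits $w$. If both shatter $K$, then $\mathcal H$ shatters $K\cup\{w\}$. Hence
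$$s(\mathcal H)\ge s(\mathcal H_{w,0})+s(\mathcal H_{w,1}).$$

Given one of our labelings, start with the whole family and scan $V$ in a fixed order. At $w$, predict the label $j$ with the larger $s(\mathcal H_{w,j})$, breaking ties toward $0$. If the labeling assigns the opposite label, record $w$ and replace $\mathcal H$ by $\mathcal H_{w,1-j}$.

Each record at least halves $s(\mathcal H)$, which stays positive. So at most $\ell D_R$ vertices are recorded. The recorded set determines the corrected predictions, and these form a total labeling that extends the given one. Thus $2^{\ell^2D_R}$ total labelings suffice to extend all our partial labelings.

Suppose $L$ and $L'$ have different views from $b$, say with a vertex $w$ in the first and not in the second. A shortest path from $b$ to $w$ avoiding $L$ must meet $L'$. At that point the two labelings disagree, so they have no common extension. Summing over $u_0$ and $b$ gives $T\le d^22^{\ell^2D_R}$.

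We turn to the algorithm. The largest closed set avoiding $O$ is $F=V\setminus(O\cup\varphi^{-1}(O\cap\mathcal Y))$, where $\varphi^{-1}$ gives the adjacent events. If $u_0\in F$, then $B_F(u_0,R)$ is closed because $R$ is odd. It is therefore the largest piece with center $u_0$ that avoids $O$. So $(I,O)$ is feasible exactly when $u_0\in F$ and $I\subset B_F(u_0,R)$.

Throughout the algorithm, $O=B_O(b,R)$. At a recorded state, every neighbor of $B_O(b,R-1)$ lies in $I\cup O$. By induction along paths from $b$, every piece compatible with that state has view $(b,O)$.

Every piece with center $u_0$ that omits $b$ is compatible with some recorded state, and every feasible state leads to a recorded one. For fixed $u_0,b$, distinct recorded states have distinct sets $O$, since they differ at a branching vertex. The branching depth is at most $d$, which gives the running time. □

**Proof of Theorem 2.** Part (1) is Lemma 3 with $\lambda=0$.

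There are at most $d(T+1)^{\ell+2}$ functions in $\mathcal F$, and each contributes at most $2d$ sets. Lemma 4 and (4.1) now give part (2).

The lower bound of Theorem 1 gives $D_{C\ell^3/\varepsilon}\le8\log(N(G,\varepsilon/(6C\ell^3))+2)$. This proves the size bound in part (3), and the same bound for $d(T+1)^{\ell+2}$. Each function in $\mathcal F$ has rational values that can be computed exactly in time polynomial in $d$ and $1/\varepsilon$. The time bound follows after enlarging $C$. □

**Proof of Theorem 3.** Put $p_A=\mu(\varphi(A))$ and $s=\sqrt{\tau/n}$. By Chernoff's bound and a union bound, with probability at least $1-\alpha$,
$$\mathrm{kl}(\widehat\mu_n(\varphi(A)),p_A)\le s^2\qquad\text{for all }A\in\mathcal A_\varepsilon .$$
On this event $\bar p_A\ge p_A$, so $Q(\mu)\subset\widehat Q$.

Since $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$, both $\sqrt{\bar p_A}-\sqrt{p_A}$ and $\sqrt{1-p_A}-\sqrt{1-\bar p_A}$ are at most $2s$. Therefore
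$$\bar p_A-p_A\le\min\{4s\sqrt{p_A}+4s^2,\ 4s\sqrt{1-p_A}\}.$$
By subadditivity of the square root, every $v\in\widehat Q$ satisfies the hypothesis of Lemma 3 with $\lambda(y)=4s\sqrt{\mu(y)}+4s^2$.

If $s^2d_y\le1$, the Cauchy–Schwarz inequality gives $\lambda(\mathcal Y)\le8s\sqrt{d_y}$, and the claim follows. Otherwise the claimed bound exceeds one and is trivial. □

## 10. Appendix C: Proofs in Section 5.

**Proof of Theorem 4.** (1) We may assume $k=\kappa_r(G)\ge1$. Take a $(k,r)$-creature. For each $i$, choose a path $W_i$ that runs from $a$ through $H$ to $u_i$, then to $y_i$, and then through $H'$ to $b$. Choose it with at most $r+1$ vertices in each of $H$ and $H'$. It has at most $2r+4$ vertices, of which at most $r+2$ are outcomes. Define
$$\mu^*(y)=\frac2k\,|\{i:y\in W_i\}|+\frac1{2d_y},\qquad\text{so that}\qquad\mu^*(\mathcal Y)\le M:=2r+\tfrac92 .$$

Let $K=\{y_1,\dots,y_k\}$. For balanced $S\subset K$, let $F_S$ be the smallest closed set containing $H\cup\{u_i:y_i\in S\}$. By Definition 5.1, it avoids $H'$, and it contains $u_i$ and $y_i$ when $y_i\in S$ and neither of them otherwise.

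Let $P_{y_i}$ be the part of $W_i$ from $a$ to $y_i$ if $y_i\in S$, and the part from $b$ to $y_i$ otherwise. The outcome marginal of $k^{-1}\sum_i1_{P_{y_i}}$ is at most $\mu^*$.

Every outcome has a neighbor on its own side of $F_S$. Outside $F_S$, this holds because $F_S$ is closed. In $F_S\setminus H$, it holds by construction. In $H$, it follows from connectivity unless $H$ is a single outcome, and that outcome is then adjacent to every $u_i$.

We can therefore add mass on edges that do not cross between $F_S$ and its complement, until the outcome marginal equals $\mu^*$. Call the result $\pi_S$. Lemma 5 applies with $4M+1=8r+19$. Its measure $\mu$ is positive, because $\mu^*(a)\ge2$ if $a$ is an outcome.

(2) We bound $T$ in a second way. Fix a piece $L$ with center $u_0$ and a vertex $b\notin L$. Let $\Lambda_p$ be the set of vertices at distance $p$ from $u_0$ inside $L$. Put $O_j=B_{V\setminus L}(b,j)$, and let $I_j$ be the set of vertices of $L$ adjacent to $O_j$. Since $L$ is closed, $I_j$ contains only outcomes.

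For $0\le j<\bar R$ and odd $p$ with $3\le p\le\bar R$, choose an inclusion-minimal set $X_{j,p}\subset\Lambda_{p-1}$ with $\varphi(X_{j,p})\supset I_j\cap\Lambda_p$. By minimality, each event of $X_{j,p}$ has a neighbor in $I_j\cap\Lambda_p$ that is adjacent to no other event of $X_{j,p}$.

These pairs form a creature with $H=B_L(u_0,p-2)$ and $H'=O_j$. Indeed, the events have neighbors in $\Lambda_{p-2}\subset H$. The outcomes have neighbors in $O_j$, and none in $H$ because they lie in $\Lambda_p$. No event of $L$ has a neighbor in $O_j$. Hence $|X_{j,p}|\le\kappa_{\bar R}(G)$.

Put $X=\{u_0\}\cup\bigcup_{j,p}X_{j,p}$. Then $I_j\subset\varphi(X)\subset L$ for all $j<\bar R$. By induction, $O_j=B_{V\setminus\varphi(X)}(b,j)$ for all $j\le\bar R$. Balls of radius $R$ and $\bar R$ coincide, so $b$ and $X$ determine the view. Therefore
$$T\le d\,(d+1)^{1+\bar R^2\kappa_{\bar R}(G)} .$$
Substituting into $|\mathcal A_\varepsilon|\le2d^2(T+1)^{\ell+2}$ and using (4.1) proves the claim. □

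**Proof of Theorem 5.** If $\sup_{G\in\mathcal G}\kappa_r(G)$ is polynomially bounded, Theorem 4(2) gives case (1).

Otherwise, for each $j$ some member of $\mathcal G$ contains a $(k_j,r_j)$-creature with integer $r_j\ge1$ and $k_j>j\,r_j^{\,j}$. Let $G_j$ be the subgraph induced by the paths $W_i$ in the proof of Theorem 4. It belongs to $\mathcal G$ and still contains a $(k_j,r_j)$-creature. Its size satisfies $2k_j\le d_j\le k_j(2r_j+4)$.

Thus $d_j\to\infty$, $r_j\le d_j^{1/j}$ and $k_j=d_j^{1-o(1)}$. Theorem 4(1), with $\varepsilon_j=1/(8r_j+20)$, gives case (2).

The two cases exclude each other, since case (1) would give $N(G_j,\mu_j,\varepsilon_j)\le\exp(d_j^{o(1)})$. □

**Proof of Corollary 1.** Let $m=\lfloor J/2\rfloor$. Take disjoint sets of firms $I,O$ with $|I|<m<J-|O|$. Choose $\xi_i>J$ on $I$, $\xi_i<0$ on $O$, and $m-1<\xi_i<m$ for the other firms. The equilibria are exactly the $m$-element sets that contain $I$ and avoid $O$. Call this event $u(I,O)$.

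Put $a=u(\{1\},\emptyset)$, $b=u(\emptyset,\emptyset)$, $H=\{a\}\cup\varphi(a)$ and $H'=\{b\}$. For each $X\subset\{3,\dots,J\}$ of size $m-1$, let
$$u_X=u(X,\{3,\dots,J\}\setminus X),\qquad y_X=X\cup\{2\}.$$
Then $\varphi(u_X)=\{X\cup\{1\},\,y_X\}$, and the first of these outcomes lies in $H$. The outcome $y_X$ is adjacent to $b$ and not to $a$. The set $H'$ contains no outcome. We thus have a $(k,1)$-creature with
$$k=\binom{J-2}{m-1}\ge c\,2^J/\sqrt J .$$
Theorem 4(1) gives the lower bound.

For the upper bound, all equilibria in one event have the same number of entrants. Indeed, suppose $E,E'$ are equilibria with $|E|<|E'|$. A firm $i\in E'\setminus E$ would satisfy both $\xi_i>|E'|-1\ge|E|$ and $\xi_i<|E|$.

Every Artstein inequality therefore splits according to the number of entrants. It is implied by the inequalities of the sets $\{u:\varphi(u)\subset Y\}$, where $Y$ is a collection of outcomes with a common number of entrants. There are at most $\sum_{e=0}^J2^{\binom Je}\le\exp(C\,2^J/\sqrt J)$ such collections. □
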